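\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\cF}{\mathscr F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Optimal Attack on a Currency Peg:\\ A Short Proof of a Theorem of Neuman and Schied}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1cm}

\begin{abstract}
Neuman and Schied determined the optimal strategy of a speculator who trades against a one-sided currency peg in a Bachelier model with linear permanent price impact, quadratic trading costs, and a finite time horizon. We give a short, self-contained proof of their full theorem. By the method of images, the candidate value function is the logarithm of a single Gaussian average, and a first-order identity for this average gives the boundary condition and the required derivative bounds. One application of It\^o's formula then yields both the local time representation of the value and the exact loss of every admissible strategy. A contraction solves the reflecting equation on the whole time interval. Neither the law of Brownian local time nor the Bou\'e--Dupuis formula is used.
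\end{abstract}

\noindent{\it Mathematics Subject Classification 2020:} 93E20, 91G80, 60J55
\medskip

\noindent{\it Key words:} currency peg, price impact, reflecting diffusion, local time, method of images

\section{Introduction}

Between September 2011 and January 2015, the Swiss National Bank held the euro at or above 1.20 francs by buying foreign currency. Its reserves more than doubled during this period, and they lost heavily in value when the floor was given up. Motivated by this episode and by the sterling crisis of 1992, Neuman and Schied \cite{NS} asked how a speculator who pays trading costs can best inflate the position of a central bank that defends a peg. Their main result \cite[Theorem~2.5]{NS} expresses the value of this problem through an exponential moment of Brownian local time. It also gives the optimal strategy in feedback form, along the strong solution of a stochastic differential equation (SDE) with reflection.

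The purpose of this note is to prove that theorem more simply. The proof in \cite{NS} starts from the local time. It identifies the value by the Bou\'e--Dupuis formula \cite{BD} and L\'evy's identity in law between local time and running maximum. It then takes an error function expression for the exponential moment from the tables \cite{BS}, differentiates it to check the Hamilton--Jacobi--Bellman equation, and runs a verification argument. Finally, it solves a path-dependent SDE on the intervals $[0,T-\varepsilon]$ and extends the solution to the horizon $T$. The first of these steps could be omitted, since the verification argument also gives the value. The explicit formula is needed throughout the others: the smoothness of the value function, and the boundedness and Lipschitz continuity of the feedback, have to be extracted from it too.

We proceed in the opposite order and start from the elementary function
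\begin{equation}\label{f}
f(y):=2e^{\beta(c-y)_+}-1,\qquad\text{which satisfies}\qquad f(y)+\frac1\beta f'(y)=\sgn(y-c)\quad\text{for $y\ne c$.}
\end{equation}
Here $c$ is the peg, $\beta>0$ is a model constant, and $x_+=\max\{x,0\}$. The Gaussian average of $f$ solves the heat equation on the whole line, so no differential equation has to be checked by calculation. Averaging the identity in \eqref{f} gives the boundary condition, the bound on the feedback, and its Lipschitz constant. It\^o's formula then produces a single identity, which we use twice. Exponentiating it gives the local time formula, which is thus a conclusion and no longer an input. Taking its expectation solves the control problem, up to a fixed point that is supplied by one contraction estimate on $[0,T]$.

The individual devices are classical. The method of images for the Robin boundary condition goes back to Bryan \cite{Bryan}; see Bondurant and Fulling \cite{BF} for the reduction of a Robin to a Dirichlet condition by a first-order operator, as in \eqref{f}. The link between this boundary condition and local time is that of elastic Brownian motion \cite{IM}, and our derivation of the local time formula is a Feynman--Kac argument in logarithmic form. The logarithmic transformation in stochastic control is due to Fleming \cite{Fleming}, and the use of weighted norms in Picard iteration to Bielecki \cite{Bielecki}. From \cite{NS} we keep the logarithmic transformation, verification by It\^o's formula, and the use of the Lipschitz property of the Skorokhod map. Our contribution is the shorter route to their theorem. For general approaches to drift control with quadratic costs, see \cite{BK,Lehec}; for other target zone models, see \cite{Krugman,NSWX}.

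\section{Model setup and main result}

We work in the model of \cite{NS}. Let $W$ be a standard $(\cF_t)$-Brownian motion on a filtered probability space $(\Omega,\cF,(\cF_t)_{t\ge0},P)$ with the usual conditions. The filtration may be larger than that of $W$. Fix a peg $c$, an initial exchange rate $z\ge c$, a horizon $T>0$, and constants $\sigma,\gamma,\kappa>0$ for volatility, price impact, and trading costs.

We call $(S,R)$ a \emph{reflected pair} if $S$ and $R$ are continuous on $[0,T]$ and
\[
S\ge c,\qquad R_0=0,\qquad R\text{ is nondecreasing},\qquad \int_0^T\mathbf 1_{\{S_t>c\}}\,dR_t=0.
\]
Skorokhod's lemma \cite[Lemma~VI.2.1]{RY} states that, for a continuous path $\xi$ with $\xi_0\ge c$, there is exactly one $R$ for which $(\xi+R,R)$ is a reflected pair, namely $R_t=\max_{s\le t}(c-\xi_s)_+$.

The investor chooses a trading speed from the class $\cV_T$ of progressively measurable processes $v$ with $E[\int_0^Tv_t^2\,dt]<\infty$. The central bank buys just enough foreign currency to hold the peg. Its inventory $Y^v$ and the resulting exchange rate $S^v$ are defined by
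\begin{equation}\label{model}
\bar S^v_t:=z+\sigma W_t+\gamma\int_0^tv_s\,ds,\qquad
\gamma Y^v_t:=\max_{s\le t}\,(c-\bar S^v_s)_+,\qquad
S^v_t:=\bar S^v_t+\gamma Y^v_t.
\end{equation}
Thus $(S^v,\gamma Y^v)$ is a reflected pair. The investor seeks to maximize
\[
J_T(v):=E\Big[\,\gamma Y^v_T-\kappa\int_0^Tv_t^2\,dt\,\Big].
\]
With $L^a(W)$ denoting the local time of $W$ at level $a$, let
\[
\beta:=\frac{\gamma^2}{2\kappa\sigma^2},\qquad
U(t,y):=\frac1\beta\log E\Big[\exp\big(\beta\sigma L_t^{(y-c)/\sigma}(W)\big)\Big],\qquad t\ge0,\ y\ge c.
\]
Derivatives on the boundary of this domain are one-sided.

\begin{theorem}[Neuman and Schied]\label{main}
For all $z\ge c$ and $T>0$, the following assertions hold.
\begin{enumerate}
\item[\rm(a)] The function $U$ is infinitely differentiable on $([0,\infty)\times[c,\infty))\setminus\{(0,c)\}$.
\item[\rm(b)] Let $\bar v:=\frac{\gamma}{2\kappa}\partial_yU$, with the convention $\bar v(0,c):=0$. The reflecting SDE
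\begin{equation}\label{sde}
S_t=z+\sigma W_t+\gamma\int_0^t\bar v(T-s,S_s)\,ds+R_t,\qquad (S,R)\text{ a reflected pair},
\end{equation}
has a strong solution on $[0,T]$, and every adapted solution is indistinguishable from it.
\item[\rm(c)] The strategy $v^*_t:=\bar v(T-t,S_t)$ lies in $\cV_T$, the central bank's response is $Y^{v^*}=R/\gamma$, and
\[
U(T,z)=\sup_{v\in\cV_T}J_T(v)=J_T(v^*).
\]
Up to $dt\otimes P$-null sets, $v^*$ is the only maximizer.
\end{enumerate}
\end{theorem}

For $T=0$, the value formula reads $0=0$. Theorem~\ref{main} therefore contains every assertion of \cite[Theorem~2.5]{NS}. The case $z=c$ and the uniqueness of the maximizer in $\cV_T$ come with the proof.

\begin{remark}
We will see that $e^{\beta U(t,y)}=E[f(y+\sigma W_t)]$. Evaluating this Gaussian integral gives, for $t>0$ and $x=y-c\ge0$,
\[
e^{\beta U(t,y)}=\erf\Big(\frac{x}{\sigma\sqrt{2t}}\Big)+e^{-\beta x+\beta^2\sigma^2t/2}\bigg[1-\erf\Big(\frac{x-\beta\sigma^2t}{\sigma\sqrt{2t}}\Big)\bigg].
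\]
This is the tabulated formula on which the proof in \cite{NS} rests. It plays no role below.
\end{remark}

\section{Proofs}

Besides Skorokhod's lemma and It\^o's formula, we use two textbook facts of stochastic calculus. The first is Tanaka's formula \cite[Section~VI.1]{RY},
\[
|W_t-a|=|a|+\int_0^t\sgn(W_s-a)\,dW_s+L^a_t(W),
\]
where $\sgn(0):=-1$, and where $L^a(W)$ is continuous, nondecreasing, and grows only when $W=a$. The second is the simplest case of Novikov's criterion \cite[Section~VIII.1]{RY}: if $M$ is a continuous local martingale with $M_0=0$ and bounded $\langle M\rangle_T$, then $E[\exp(M_T-\frac12\langle M\rangle_T)]=1$.

With $f$ as in \eqref{f}, define
\[
\psi(t,y):=E[f(y+\sigma W_t)],\qquad u(t,y):=\frac1\beta\log\psi(t,y),\qquad t\ge0,\ y\in\bR.
\]
Since $f\ge1$ with equality on $[c,\infty)$, we have $\psi\ge1$, and $u(0,y)=0$ for $y\ge c$.

\begin{proposition}\label{pde}
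The function $u$ is continuous on $[0,\infty)\times\bR$, and it is infinitely differentiable wherever $t>0$ or $y>c$. For $t>0$ and $y\ge c$,
\begin{gather}
\partial_tu=\frac{\sigma^2}2\partial_{yy}u+\frac{\gamma^2}{4\kappa}(\partial_yu)^2,\qquad \partial_yu(t,c)=-1,\label{hjb}\\
-1\le\partial_yu\le0,\qquad 0\le\partial_{yy}u\le\beta+\frac1{\sigma\sqrt t}.\label{bounds}
\end{gather}
\end{proposition}

\begin{proof}
Let $p(t,\cdot)$ be the density of $\sigma W_t$. As $f$ is continuous and grows at most exponentially, its Gaussian average $\psi$ is continuous for $t\ge0$, and for $t>0$ it is a smooth solution of $\partial_t\psi=\frac{\sigma^2}2\partial_{yy}\psi$. This is the differential equation in \eqref{hjb}, because $\psi=e^{\beta u}$ and $\beta\sigma^2/2=\gamma^2/(4\kappa)$.

For $t>0$, dominated convergence gives $\partial_y\psi(t,y)=E[f'(y+\sigma W_t)]$. Averaging the identity in \eqref{f} and dividing by $\psi$, we obtain
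\begin{equation}\label{key}
1+\partial_yu=\frac q\psi,\qquad\text{where}\quad q(t,y):=E[\sgn(y-c+\sigma W_t)]=2\int_0^{y-c}p(t,x)\,dx.
\end{equation}
We have $q(t,c)=0$, and $0\le q\le1\le\psi$ for $y\ge c$. This proves the boundary condition and the bounds on $\partial_yu$. Differentiating \eqref{key} gives
\[
\partial_{yy}u=\frac{2p(t,y-c)}{\psi}-\beta\,\frac q\psi\,\partial_yu,
\]
and the bounds on $\partial_{yy}u$ follow from $2p\le1/(\sigma\sqrt t)$.

Only the smoothness at $t=0$ for $y>c$ remains. For such $y$,
\[
\psi(t,y)=1+2\int_0^\infty(e^{\beta r}-1)\,p(t,y-c+r)\,dr,
\]
where we put $p(t,x):=0$ for $t\le0$. For $t>0$, each derivative of $p$ is a polynomial in $x$ and $t^{-1/2}$ times $e^{-x^2/(2\sigma^2t)}$. Hence, for every $\varepsilon>0$, the function $p$ is smooth on $\{t<1,\ x>\varepsilon\}$, and each of its derivatives is bounded there by a multiple of $e^{-x^2/(4\sigma^2)}$. We may thus differentiate under the integral sign any number of times.
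\end{proof}

\begin{proposition}\label{ito}
Let $N$ be a continuous semimartingale with $N_0=0$ and $\langle N\rangle_t=\sigma^2t$, and let $(S,R)$ be an adapted reflected pair with $S=z+N+R$. Put $\theta_t:=\partial_yu(T-t,S_t)\in[-1,0]$ for $t<T$. Then, $P$-a.s.,
\begin{equation}\label{identity}
R_T=u(T,z)+\int_0^T\theta_t\,dN_t-\frac{\gamma^2}{4\kappa}\int_0^T\theta_t^2\,dt.
\end{equation}
\end{proposition}

\begin{proof}
On $[0,T)$, the measure $dR$ is carried by $\{t:S_t=c\}$, where $\theta_t=-1$. By It\^o's formula and \eqref{hjb},
\[
du(T-t,S_t)=\theta_t\,dN_t-dR_t-\frac{\gamma^2}{4\kappa}\theta_t^2\,dt,\qquad t<T.
\]
Integrate and let $t\uparrow T$. The integrals converge because $\theta$ is bounded, and $u(T-t,S_t)\to u(0,S_T)=0$ by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) Let $a:=(z-c)/\sigma$. By Tanaka's formula, Proposition~\ref{ito} applies to
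\[
S=c+\sigma|W-a|,\qquad N=\sigma\int_0^\cdot\sgn(W_s-a)\,dW_s,\qquad R=\sigma L^a(W).
\]
With $M:=\beta\int_0^\cdot\theta_s\,dN_s$, the identity \eqref{identity}, multiplied by $\beta$, becomes
\[
\beta\sigma L^a_T(W)=\beta u(T,z)+M_T-\tfrac12\langle M\rangle_T.
\]
Since $\langle M\rangle_T\le\beta^2\sigma^2T$, exponentiating and taking expectations gives $U(T,z)=u(T,z)$. Here $T>0$ and $z\ge c$ are arbitrary, and both functions vanish on $\{0\}\times[c,\infty)$. Hence $U=u$ on $[0,\infty)\times[c,\infty)$, and (a) follows from Proposition~\ref{pde}.

\medskip
(b) Let $\cK\subset\cV_T$ be the set of progressively measurable processes with values in $[-\frac\gamma{2\kappa},0]$. We identify processes that agree $dt\otimes P$-a.e.; they give indistinguishable processes in \eqref{model}. By \eqref{bounds}, the formula
\[
\Phi(v)_t:=\bar v(T-t,S^v_t)
\]
defines a map $\Phi:\cK\to\cK$. From \eqref{model} we have $|S^v_t-S^w_t|\le2\gamma\int_0^t|v_s-w_s|\,ds$. So \eqref{bounds} gives, for $t<T$,
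\[
|\Phi(v)_t-\Phi(w)_t|\le\frac C{T-t}\int_0^t|v_s-w_s|\,ds,\qquad C:=\frac{\gamma^2}\kappa\Big(\beta T+\frac{\sqrt T}\sigma\Big).
\]
The set $\cK$ is closed in the $L^1$-space with norm $\|v\|:=E[\int_0^T(T-t)^{2C}|v_t|\,dt]$, and by Fubini's theorem,
\[
\|\Phi(v)-\Phi(w)\|\le E\Big[\int_0^T|v_s-w_s|\int_s^TC(T-t)^{2C-1}\,dt\,ds\Big]=\frac12\|v-w\|.
\]
Therefore $\Phi$ has a unique fixed point $v^*\in\cK$, and $(S^{v^*},\gamma Y^{v^*})$ solves \eqref{sde}.

Conversely, let $(S,R)$ be any adapted solution of \eqref{sde}, and put $v_t:=\bar v(T-t,S_t)$. Then $v\in\cK$, and Skorokhod's lemma gives $(S,R)=(S^v,\gamma Y^v)$. Hence $\Phi(v)=v$, and so $v=v^*$ and $(S,R)=(S^{v^*},\gamma Y^{v^*})$. This proves uniqueness. The solution is strong, because the same construction can be carried out in the augmented filtration of $W$.

\medskip
(c) We have just seen that the strategy in (c) is the fixed point $v^*\in\cK$ and that $R=\gamma Y^{v^*}$. For an arbitrary $v\in\cV_T$, apply Proposition~\ref{ito} to the pair $(S^v,\gamma Y^v)$ with $dN_t=\sigma\,dW_t+\gamma v_t\,dt$. Subtracting the trading costs from \eqref{identity} and completing the square gives
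\[
\gamma Y^v_T-\kappa\int_0^Tv_t^2\,dt=U(T,z)+\sigma\int_0^T\theta_t\,dW_t-\kappa\int_0^T\Big(v_t-\frac\gamma{2\kappa}\theta_t\Big)^2dt.
\]
As $\theta$ is bounded, the right-hand side is integrable and the stochastic integral has mean zero. Thus
\[
J_T(v)=U(T,z)-\kappa\,E\Big[\int_0^T\big(v_t-\bar v(T-t,S^v_t)\big)^2\,dt\Big].
\]
It follows that $J_T(v)\le U(T,z)$. Equality holds if and only if $v$ agrees $dt\otimes P$-a.e.\ with a fixed point of $\Phi$, that is, with $v^*$.
\end{proof}

\end{document}
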